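\documentclass[12pt]{article}

\usepackage[margin=1.3in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE Boundedness in heavy ball dynamics via arc length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $f:\mathbb{R}^n\to\mathbb{R}$ be $C^{1,1}_\mathrm{loc}$, bounded from below, and definable in an o-minimal structure, and let $\gamma>0$. Josz and Li proved that the solutions to
\begin{equation}
\label{eq:P_eps}\tag{$P_\epsilon$}
\begin{cases}
\epsilon\ddot{x}_\epsilon(t)+\gamma\dot{x}_\epsilon(t)+\nabla f(x_\epsilon(t))=0, \quad \forall t\geqslant 0,\\
x_\epsilon(0)=x_0,\quad \dot{x}_\epsilon(0)=\dot{x}_0,
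\end{cases}
\end{equation}
stay uniformly bounded as $\epsilon\searrow 0$, for every initial condition, exactly when all gradient trajectories of $f$ are bounded. We give a short proof of this theorem, including the uniform bound on lengths. If the lengths blew up, then the trajectories, parametrized by a suitable arc length, would accumulate on a curve whose tail is a gradient trajectory of infinite length. The argument needs no tracking lemma and no induction on critical values.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Throughout, $\mathbb{R}^n$ carries an inner product $\langle\cdot,\cdot\rangle$, which determines the norm $\|\cdot\|$ and the gradient $\nabla$. We write $C^{1,1}_\mathrm{loc}$ for the differentiable functions with a locally Lipschitz gradient, and $\mathbb{R}_+:=[0,\infty)$. The word \emph{definable} refers to a fixed o-minimal structure on the real field; semi-algebraic functions are always definable.

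Setting the mass $\epsilon$ to zero in \eqref{eq:P_eps} gives the gradient system
\begin{equation}
\label{eq:P_0}\tag{$P_0$}
\gamma\dot{x}(t)+\nabla f(x(t))=0,\quad\forall t\geqslant 0,\quad x(0)=x_0.
\end{equation}
If $f$ is $C^{1,1}_\mathrm{loc}$ and lower bounded, then both problems have a unique global solution, because the identity $\frac{d}{dt}\left(f(x)+\frac{\epsilon}{2}\|\dot{x}\|^2\right)=-\gamma\|\dot{x}\|^2$ rules out blow-up in finite time. By a result of Attouch, Goudou, and Redont \cite[Theorem 5.1]{attouch2000}, $x_\epsilon$ tends to $x$ uniformly on bounded time intervals. On all of $\mathbb{R}_+$, uniform convergence is known under stability assumptions \cite{hoppensteadt1966} and fails in general. Josz and Li \cite{joszli2024} showed that boundedness survives all the same.

\begin{theorem}[Josz and Li]
\label{thm:bounded}
Suppose that $f:\mathbb{R}^n\to\mathbb{R}$ is $C^{1,1}_\mathrm{loc}$, lower bounded, and definable, and that $\gamma>0$. The following are equivalent.
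\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $(x_0,\dot{x}_0)\in\mathbb{R}^n\times\mathbb{R}^n$, there are $\bar{\epsilon},M>0$ such that the solution to \eqref{eq:P_eps} satisfies $\|x_\epsilon(t)\|\leqslant M$ for all $\epsilon\in(0,\bar{\epsilon}]$ and $t\geqslant 0$.
\item For every $x_0\in\mathbb{R}^n$, the solution to \eqref{eq:P_0} is bounded.
\item For every bounded set $Z\subset\mathbb{R}^n\times\mathbb{R}^n$, there are $\bar{\epsilon},M>0$ such that the solution to \eqref{eq:P_eps} satisfies $\int_0^\infty\|\dot{x}_\epsilon(t)\|dt\leqslant M$ for all $\epsilon\in(0,\bar{\epsilon}]$ and $(x_0,\dot{x}_0)\in Z$.
\end{enumerate}
\end{theorem}

The equivalence of (i) and (ii) is \cite[Theorem 1]{joszli2024}, and (iii) is the stronger conclusion reached in its proof. That proof, the only one we are aware of, follows a trajectory from one critical level to the next by induction, choosing new neighborhoods, time horizons, and thresholds for $\epsilon$ at each stage. Besides a velocity bound, it relies on a tracking lemma that is uniform in the initial condition, on a length formula derived from a parameter-uniform Kurdyka-\L{}ojasiewicz inequality \cite[Proposition 3]{joszlaili2023}, and on a uniform bound for the lengths of gradient trajectories \cite[Lemma 1]{josz2023}, which is itself proved by induction.

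We replace the induction and these three ingredients with one application of the ordinary Kurdyka-\L{}ojasiewicz inequality and one passage to the limit. The point $y:=x_\epsilon+\epsilon\dot{x}_\epsilon/\gamma$ moves exactly in the direction of $-\nabla f(x_\epsilon)$. If (iii) fails, then a sequence of such curves $y$, parametrized by arc length, converges to a curve $c$ defined on all of $\mathbb{R}_+$. The Kurdyka-\L{}ojasiewicz inequality shows that $f\circ c$ is injective. Since there are finitely many critical values, $c$ eventually avoids the critical points. From then on it is a gradient trajectory of infinite length, which is incompatible with (ii).

The tools have earlier sources. Playing the Kurdyka-\L{}ojasiewicz inequality against the finiteness of critical values is the idea of \cite{josz2023,joszli2024}. The variable $y$ appears in \cite[Section 5]{joszli2024} for another purpose. Deforming the energy in order to apply a gradient inequality goes back to Haraux and Jendoubi \cite{haraux1998}; see also \cite{begout2015}. Our deformed energy has the same form as the one in \cite[Lemma 3]{joszli2024}, which follows \cite{zavriev1993,bot2020}; we choose the coefficients differently and rescale the velocity, so that one definable function serves for all $\epsilon$. Passing to the limit in arc length is a familiar device \cite{efendiev2006,drusvyatskiy2015}. Limits made of several gradient trajectories are classical in Morse theory (see \cite{frauenfelder2020}) and arise in vanishing viscosity and inertia problems with coercive energies and isolated critical points \cite{agostiniani2017,scilla2019}. In particular, our Lemma \ref{lemma:level} plays a role similar to that of \cite[Proposition 3.4]{scilla2019}.

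After an example in Section \ref{sec:example}, we prove two lemmas in Section \ref{sec:lemmas} and Theorem \ref{thm:bounded} in Section \ref{sec:proof}. These two sections contain the entire proof. Section \ref{sec:application} describes the limit of the trajectories over the infinite horizon. Replacing $(f,\epsilon)$ with $(f/\gamma,\epsilon/\gamma)$, we assume from now on that $\gamma=1$.

\section{Example}
\label{sec:example}

The function $f(p,q)=(pq-1)^2$ on the Euclidean plane, taken from \cite[Section 2]{joszli2024}, shows why we do not pass to the limit in the time variable. It satisfies (ii), as $p^2-q^2$ is conserved and $pq$ stays bounded along solutions to \eqref{eq:P_0}. Let $x_0=(0,0)$ and $\dot{x}_0=(1,1)$. The solution to \eqref{eq:P_0} rests at the origin, so $x_\epsilon\to 0$ uniformly on bounded time intervals.

On the other hand, $x_\epsilon=(u,u)$ where
\[
\epsilon\ddot{u}+\dot{u}=2u(1-u^2),\quad u(0)=0,\quad\dot{u}(0)=1.
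\]
As long as $u\in[0,1]$, the quantity $e^{t/\epsilon}\dot{u}$ is nondecreasing, so $u$ increases. It cannot have a limit in $(0,1)$, for then $\dot{u}$ would have a positive limit. Hence every $x_\epsilon$ covers the open segment from $(0,0)$ to $(1,1)$. This segment is an orbit of the gradient system. The limit in time misses it, whereas the limit in arc length retains it.

\section{Preliminary lemmas}
\label{sec:lemmas}

We use two standard facts about a definable $C^1$ function $H:\mathbb{R}^m\to\mathbb{R}$. The first is the definable Morse-Sard theorem \cite[Corollary 9]{bolte2007}: $H$ has finitely many critical values. The second is the Kurdyka-\L{}ojasiewicz inequality: for every open ball $U\subset\mathbb{R}^m$ and every $h\in\mathbb{R}$, there are an open interval $I\ni h$ and a continuous increasing function $\psi:I\to\mathbb{R}$, of class $C^1$ on $I\setminus\{h\}$, such that
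\begin{equation}
\label{eq:KL}
\psi'(H(z))\,\|\nabla H(z)\|\geqslant 1\quad\text{whenever } z\in U \text{ and } H(z)\in I\setminus\{h\}.
\end{equation}
This is \cite[Theorem 1]{kurdyka1998} applied to $|H-h|$ on $\{z\in U:H(z)\neq h\}$, with the desingularizing function normalized to vanish at $0$, extended as an odd function, and translated to $h$.

In the sequel, $f$ is as in Theorem \ref{thm:bounded}. Recall that \eqref{eq:KL} with $H=f$ implies that a bounded solution $x$ to \eqref{eq:P_0} has finite length \cite[Theorem 2]{kurdyka1998}. Indeed, $f(x(t))$ decreases to some $h$, and either $x$ is eventually constant or $\|\dot{x}\|\leqslant-\frac{d}{dt}\psi(f(x))$ for all large $t$.

Lemma \ref{lemma:average} bounds the speed and the length of a heavy ball trajectory in terms of the gradients it has met.

\begin{lemma}
\label{lemma:average}
If $x$ is a solution to \eqref{eq:P_eps}, then for all $T\geqslant 0$,
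\begin{align}
\|\dot{x}(T)\|&\leqslant\|\dot{x}(0)\|+\max_{t\in[0,T]}\|\nabla f(x(t))\|,\label{eq:speed}\\
\int_0^T\|\dot{x}(t)\|dt&\leqslant\epsilon\|\dot{x}(0)\|+\int_0^T\|\nabla f(x(t))\|dt.\label{eq:length}
\end{align}
\end{lemma}

\begin{proof}
By variation of constants,
\[
\dot{x}(t)=e^{-t/\epsilon}\dot{x}(0)-\int_0^t\frac{e^{-(t-\tau)/\epsilon}}{\epsilon}\,\nabla f(x(\tau))d\tau.
\]
Since $\int_0^\infty\epsilon^{-1}e^{-t/\epsilon}dt=1$, taking norms gives \eqref{eq:speed}. Integrating the norms over $[0,T]$ and exchanging the integrals gives \eqref{eq:length}.
\end{proof}

Lemma \ref{lemma:level} says that, as the mass vanishes, a trajectory cannot advance unless the value of $f$ changes.

\begin{lemma}
\label{lemma:level}
Let $\epsilon_k\to 0$ be positive, let $x_k$ be a solution to $(P_{\epsilon_k})$, and let $0\leqslant a_k\leqslant b_k<\infty$. Suppose that $x_k$ and $\dot{x}_k$ are bounded on $[a_k,b_k]$, uniformly in $k$. If $f(x_k(a_k))$ and $f(x_k(b_k))$ converge to the same limit $h$, then
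\[
\int_{a_k}^{b_k}\|\nabla f(x_k(t))\|dt\to 0.
\]
\end{lemma}

\begin{proof}
We work on $[a_k,b_k]$ and omit the index $k$. Let $v:=\dot{x}$, $g:=\nabla f(x)$, and $y:=x+\epsilon v$, so that
\[
\dot{y}=-g,\qquad\epsilon\dot{v}=-v-g.
\]
Consider the definable function $H(p,q):=f(p)+\frac12\|q\|^2$ on $\mathbb{R}^n\times\mathbb{R}^n$, and set
\[
z:=(y,\sqrt{\epsilon}\,v),\qquad E:=H(z)=f(y)+\frac{\epsilon}{2}\|v\|^2.
\]
By the boundedness assumption, there are an open ball $U$ and a constant $L$, both independent of $k$, such that $z\in U$ and $\|\nabla f(y)-g\|\leqslant L\epsilon\|v\|$. For large $k$ we have $L\epsilon\leqslant\frac12$ and $\sqrt{\epsilon}\leqslant\frac12$. Therefore
\begin{equation}
\label{eq:slope}
\|\nabla H(z)\|\leqslant\|\nabla f(y)\|+\sqrt{\epsilon}\,\|v\|\leqslant\|g\|+\|v\|
\end{equation}
and
\begin{equation}
\label{eq:descent}
\begin{split}
-\dot{E}&=\langle\nabla f(y),g\rangle+\langle v,v+g\rangle\\
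&\geqslant\|g\|^2+\|v\|^2-\tfrac32\|g\|\|v\|\geqslant\tfrac18(\|g\|+\|v\|)^2,
\end{split}
\end{equation}
where the last step discards $\frac78(\|g\|-\|v\|)^2$.

Let $I$ and $\psi$ be given by \eqref{eq:KL} for $H$, $U$, and $h$, none of which depends on $k$. The function $E$ is nonincreasing, and $E(a)$ and $E(b)$ tend to $h$ because $E-f(x)=O(\epsilon)$. Thus $E$ takes its values in $I$ for large $k$. Wherever $E\neq h$, it follows from \eqref{eq:KL}, \eqref{eq:slope}, and \eqref{eq:descent} that
\[
\|g\|\leqslant\psi'(E)\|\nabla H(z)\|\|g\|\leqslant\psi'(E)(\|g\|+\|v\|)^2\leqslant-8\frac{d}{dt}\psi(E).
\]
The set $\{E=h\}$ is empty, a point, or an interval on which $g=0$ by \eqref{eq:descent}. Integrating over the intervals $\{E>h\}$ and $\{E<h\}$ and using the continuity of $\psi$ at $h$, we obtain
\[
\int_a^b\|g(t)\|dt\leqslant 8\big(\psi(E(a))-\psi(E(b))\big)\to 0.\qedhere
\]
\end{proof}

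\section{Proof of Theorem \ref{thm:bounded}}
\label{sec:proof}

The implication (iii) $\Longrightarrow$ (i) is immediate.

\medskip
(i) $\Longrightarrow$ (ii). Fix $x_0$ and take $\dot{x}_0=0$. For small $\epsilon$, the solutions $x_\epsilon$ are uniformly bounded, and so are their velocities by \eqref{eq:speed}. By the Arzel\`a-Ascoli theorem, along some sequence $\epsilon\searrow 0$ they converge uniformly on bounded intervals to a bounded function $x$. Passing to the limit in
\[
x_\epsilon(t)+\epsilon\dot{x}_\epsilon(t)=x_0-\int_0^t\nabla f(x_\epsilon(\tau))d\tau
\]
shows that $x$ is the solution to \eqref{eq:P_0}.

\medskip
(ii) $\Longrightarrow$ (iii). Suppose that (iii) fails. Then there are $\epsilon_k\to 0$ and solutions $x_k$ to $(P_{\epsilon_k})$, with bounded initial conditions, whose lengths (possibly infinite) tend to infinity. The curve $y_k:=x_k+\epsilon_k\dot{x}_k$ satisfies $\dot{y}_k=-\nabla f(x_k)$, so its arc length is
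\[
\ell_k(t):=\int_0^t\|\nabla f(x_k(\tau))\|d\tau.
\]
By \eqref{eq:length}, $\ell_k(\infty)\to\infty$. We show in three steps that this contradicts (ii).

\medskip
\textit{Step 1: the limit curve.} For $0\leqslant s<\ell_k(\infty)$, let
\[
t_k(s):=\min\{t\geqslant 0:\ell_k(t)=s\},\qquad c_k(s):=y_k(t_k(s)).
\]
The curves $c_k$ are $1$-Lipschitz, the points $c_k(0)$ are bounded, and any given interval $[0,S]$ lies in the domain of $c_k$ for large $k$. By the Arzel\`a-Ascoli theorem, we may assume that $c_k$ converges uniformly on bounded intervals to a continuous curve $c:\mathbb{R}_+\to\mathbb{R}^n$.

Fix $S>0$. On $[0,t_k(S)]$, the positions $x_k$ are bounded uniformly in $k$ by \eqref{eq:length}, and hence so are the velocities $\dot{x}_k$ by \eqref{eq:speed}. As $y_k-x_k=\epsilon_k\dot{x}_k$, it follows that
\begin{equation}
\label{eq:limit}
x_k\circ t_k\to c\quad\text{uniformly on }[0,S].
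\end{equation}

\textit{Step 2: the limit curve eventually avoids critical points.} If $s_1<s_2$ and $f(c(s_1))=f(c(s_2))$, then by Step 1, Lemma \ref{lemma:level} applies on $[t_k(s_1),t_k(s_2)]$. It gives
\[
s_2-s_1=\int_{t_k(s_1)}^{t_k(s_2)}\|\nabla f(x_k(t))\|dt\to 0,
\]
which is absurd. So $f\circ c$ is injective. Since $f$ has finitely many critical values, there is $s_0>0$ such that $\nabla f(c(s))\neq 0$ for all $s\geqslant s_0$.

\medskip
\textit{Step 3: its tail is a gradient trajectory.} Fix $S>s_0$. By \eqref{eq:limit}, for large $k$ the derivative $\dot{\ell}_k(t_k(s))=\|\nabla f(x_k(t_k(s)))\|$ is positive for all $s\in[s_0,S]$. Near each such $s$, the map $t_k$ is therefore the $C^1$ local inverse of the nondecreasing function $\ell_k$. The chain rule and \eqref{eq:limit} yield
\[
c_k'=-\frac{\nabla f(x_k\circ t_k)}{\|\nabla f(x_k\circ t_k)\|}\longrightarrow-\frac{\nabla f(c)}{\|\nabla f(c)\|}\quad\text{uniformly on }[s_0,S].
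\]
As $S$ is arbitrary, $c$ is $C^1$ on $[s_0,\infty)$, where it satisfies
\begin{equation}
\label{eq:unit}
c'=-\frac{\nabla f(c)}{\|\nabla f(c)\|}.
\end{equation}
This tail has unit speed, and thus infinite length. The change of variable $t=\int_{s_0}^s\|\nabla f(c(\sigma))\|^{-1}d\sigma$ turns \eqref{eq:unit} into $\dot{x}=-\nabla f(x)$. By uniqueness, the solution to \eqref{eq:P_0} starting at $c(s_0)$ runs through the whole tail. But this solution is bounded by (ii), so its length is finite. This is the desired contradiction.\qed

\section{An application of the proof of Theorem \ref{thm:bounded}}
\label{sec:application}

The same three steps identify the limit of heavy ball trajectories over the infinite horizon. Up to a subsequence and a change of parameter, it is a finite chain of gradient trajectories.

\begin{corollary}
\label{cor:chain}
Suppose that the equivalent statements of Theorem \ref{thm:bounded} hold. Let $\epsilon_k\searrow 0$ and let $x_k$ solve $(P_{\epsilon_k})$ with a fixed initial condition $(x_0,\dot{x}_0)$. Set $\ell_k(t):=\int_0^t\|\nabla f(x_k(\tau))\|d\tau$. Along a subsequence, $\ell_k(\infty)$ has a finite limit $S$ and
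\[
\sup_{t\geqslant 0}\|x_k(t)-c(\ell_k(t))\|\to 0,
\]
where $c:\mathbb{R}_+\to\mathbb{R}^n$ is a $1$-Lipschitz curve that starts at $x_0$, is constant on $[S,\infty)$, and satisfies \eqref{eq:unit} at all but finitely many points of $(0,S)$.
\end{corollary}

\begin{proof}
Section \ref{sec:proof} rules out $\ell_k(\infty)\to\infty$, so we may assume that the numbers $\ell_k(\infty)$ are finite and converge to some $S\in\mathbb{R}_+$. Define $y_k$ and $c_k$ as before, and set $c_k(s):=\lim_{t\to\infty}y_k(t)$ for $s\geqslant\ell_k(\infty)$. Then $c_k$ is $1$-Lipschitz on $\mathbb{R}_+$ and $y_k=c_k\circ\ell_k$. A subsequence of $c_k$ converges uniformly on $\mathbb{R}_+$ to a curve $c$ that starts at $x_0$ and is constant on $[S,\infty)$. By Lemma \ref{lemma:average}, $x_k-y_k\to 0$ uniformly on $\mathbb{R}_+$, which gives the stated convergence. Step 2 shows that $f\circ c$ is injective on $[0,S)$, so $\nabla f\circ c$ has finitely many zeros there. Step 3 gives \eqref{eq:unit} on every compact subinterval of $(0,S)$ that avoids them.
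\end{proof}

The change of parameter cannot be omitted. In Section \ref{sec:example}, $x_\epsilon\to 0$ uniformly on bounded intervals while $\sup_{t\geqslant 0}\|x_\epsilon(t)\|\geqslant\sqrt{2}$, so $x_\epsilon$ has no uniform limit on any half-line $[t_0,\infty)$. Consequently \cite[Corollary 1]{joszli2024}, which asserts such a limit, does not hold as stated in the arXiv version. This has no bearing on Theorem \ref{thm:bounded}.

\begin{thebibliography}{10}

\bibitem{agostiniani2017}
V.~Agostiniani and R.~Rossi.
\newblock Singular vanishing-viscosity limits of gradient flows: the finite-dimensional case.
\newblock {\em Journal of Differential Equations}, 263, 2017. arXiv:1611.08105.

\bibitem{attouch2000}
H.~Attouch, X.~Goudou, and P.~Redont.
\newblock The heavy ball with friction method, I. The continuous dynamical system.
\newblock {\em Communications in Contemporary Mathematics}, 2(1):1--34, 2000.

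\bibitem{begout2015}
P.~B\'egout, J.~Bolte, and M.~A. Jendoubi.
\newblock On damped second-order gradient systems.
\newblock {\em Journal of Differential Equations}, 259(7):3115--3143, 2015.

\bibitem{bolte2007}
J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota.
\newblock Clarke subgradients of stratifiable functions.
\newblock {\em SIAM Journal on Optimization}, 18(2):556--572, 2007.

\bibitem{bot2020}
R.~I. Bo\c{t}, E.~R. Csetnek, and S.~C. L\'aszl\'o.
\newblock A second-order dynamical approach with variable damping to nonconvex smooth minimization.
\newblock {\em Applicable Analysis}, 99(3):361--378, 2020.

\bibitem{drusvyatskiy2015}
D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis.
\newblock Curves of descent.
\newblock {\em SIAM Journal on Control and Optimization}, 53(1):114--138, 2015.

\bibitem{efendiev2006}
M.~A. Efendiev and A.~Mielke.
\newblock On the rate-independent limit of systems with dry friction and small viscosity.
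\newblock {\em Journal of Convex Analysis}, 13(1):151--167, 2006.

\bibitem{frauenfelder2020}
U.~Frauenfelder and R.~Nicholls.
\newblock The moduli space of gradient flow lines and Morse homology.
\newblock arXiv:2005.10799, 2020.

\bibitem{haraux1998}
A.~Haraux and M.~A. Jendoubi.
\newblock Convergence of solutions of second-order gradient-like systems with analytic nonlinearities.
\newblock {\em Journal of Differential Equations}, 144(2):313--320, 1998.

\bibitem{hoppensteadt1966}
F.~C. Hoppensteadt.
\newblock Singular perturbations on the infinite interval.
\newblock {\em Transactions of the American Mathematical Society}, 123(2):521--535, 1966.

\bibitem{josz2023}
C.~Josz.
\newblock Global convergence of the gradient method for functions definable in o-minimal structures.
\newblock {\em Mathematical Programming}, 2023. arXiv:2303.03534.

\bibitem{joszlaili2023}
C.~Josz, L.~Lai, and X.~Li.
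\newblock Convergence of the momentum method for semi-algebraic functions with locally Lipschitz gradients.
\newblock arXiv:2307.03331, 2023.

\bibitem{joszli2024}
C.~Josz and X.~Li.
\newblock Singular perturbation in heavy ball dynamics.
\newblock arXiv:2407.15044, 2024.

\bibitem{kurdyka1998}
K.~Kurdyka.
\newblock On gradients of functions definable in o-minimal structures.
\newblock {\em Annales de l'Institut Fourier}, 48(3):769--783, 1998.

\bibitem{scilla2019}
G.~Scilla and F.~Solombrino.
\newblock A variational approach to the quasistatic limit of viscous dynamic evolutions in finite dimension.
\newblock {\em Journal of Differential Equations}, 267, 2019. arXiv:1805.11389.

\bibitem{zavriev1993}
S.~Zavriev and F.~Kostyuk.
\newblock Heavy-ball method in nonconvex optimization problems.
\newblock {\em Computational Mathematics and Modeling}, 4(4):336--341, 1993.

\end{thebibliography}

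\end{document}
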